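# The Directions in Which a Linear Neural Network Can Move without Changing Its Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight vectors for which a linear neural network computes a given matrix $W$ form an algebraic variety, the *fiber* of $W$. Shewchuk and Bhattacharya determined the linear span of the directions in which a path can leave a point while staying on the fiber. They did not determine the directions themselves, which form the *tangent cone*. We show that these cones are as complicated as semialgebraic geometry allows. At every fixed depth $L\ge 51$, the affine cross-sections of tangent cones of fibers are exactly the closed semialgebraic sets.

Deciding whether a direction is tangent to a fiber is complete for the existential theory of the reals. The problem is equally hard whether we ask for a differentiable, an analytic, or a polynomial path. It is NP-hard even to approximate the angle between a direction and the cone to inverse polynomial accuracy. The proofs rest on one family of barcodes, in which short bars force longer bars to carry signals too faint to appear in the velocity of a path.

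**Keywords:** linear neural network, tangent cone, barcode, universality, existential theory of the reals, quiver representation

## 1 Introduction

A linear neural network with $L$ layers has a *weight vector* $\theta=(W_L,\ldots,W_1)$ and computes the matrix
$$\mu(\theta)=W_LW_{L-1}\cdots W_1 .$$
Many weight vectors compute the same matrix $W$, and together they form the fiber $\mu^{-1}(W)$. Suppose we stand at a point $\theta$ of the fiber and are handed a direction $\Delta\theta$. Can we set off in that direction without changing what the network computes?

Consider three $1\times1$ matrices and $W=[0]$. The fiber is the union of the three coordinate planes in $\mathbb R^3$. At a nonzero point on a coordinate axis, the derivative of $\mu$ vanishes in every direction. Yet we can leave only along the two planes that contain that axis. The feasible directions form a cone, which spans the nullspace of the derivative without filling it.

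Singular points like this one are where training can meet spurious critical points, as Trager, Kohn, and Bruna [15] showed. Shewchuk and Bhattacharya [14] studied the fiber in the hope of moving away from such points without changing $W$. They stratify the fiber by barcodes and find the tangent space of every stratum. They prove that the feasible directions always span $\operatorname{null}\mathrm d\mu(\theta)$, and they construct a basis of feasible directions. They also observe that a combination of feasible directions can be infeasible. We ask which combinations are feasible.

There was reason to expect an answer in terms of linear algebra. Tangent cones are known explicitly for matrices of bounded rank [13], tensor trains [7], and covexillary Schubert varieties [8]. Pepin Lehalleur and Rimányi [10] found formulae for the codimension of the fiber and the number of its top-dimensional components. Membership in the fiber is tested by multiplying matrices, and the geometry near a point is determined by a barcode that is easy to compute.

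We prove instead a universality theorem in the spirit of Mnëv's [9]. Some of our tools are borrowed.

- The slice in Section 4 is a concrete form of Voigt's lemma; see [10, Section 3.3]. Its coordinates are the barcode moves of [14].
- The encoding of two matrices by five subspaces is classical [3, 6].
- Lemma 11 adapts the idea behind the theorems of Reineke [11] and Ringel [12] that every projective variety is a variety of subrepresentations.

The new step is Section 5. It makes the single equation $\mu(\theta)=W$, at a point with weights $0$ and $1$, carry out a search for an unknown subspace.

## 2 Notation

Unit layer $j\in[0,L]$ has $d_j$ units, and $W_j$ is a $d_j\times d_{j-1}$ matrix. Weight space is $\mathbb R^{d_\theta}$. We write $W_{k\blacktriangleleft i}=W_k\cdots W_{i+1}$, which is the identity when $k=i$, and likewise for other sequences of matrices. Matrices carry the operator norm and weight vectors carry the Euclidean norm.

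A *barcode* is a set of intervals $b=[b^-,b^+]\subseteq[0,L]$, called *bars*, each with a *count* $\omega_b$. It defines a network whose unit layer $j$ is $\bigoplus_{b\ni j}\mathbb R^{\omega_b}$. Thus $W_j$ has a block *from $a$ to $b$* whenever $j-1\in a$ and $j\in b$. In the *canonical weight vector* of the barcode, every block from a bar to itself is the identity and all other blocks are zero. Every weight vector becomes canonical after a change of basis at each unit layer [14].

The *tangent cone* of the fiber at $\theta\in\mu^{-1}(W)$ is
$$\operatorname{TC}_\theta=\Big\{\lim_{\nu\to\infty}\frac{\theta_\nu-\theta}{\epsilon_\nu}\;:\;\theta_\nu\in\mu^{-1}(W),\ \epsilon_\nu\to0^+\Big\}.$$
Equivalently, $\Delta\theta\in\operatorname{TC}_\theta$ if and only if $(0,\Delta\theta)$ lies in the closure of
$$\{(\epsilon,\Delta):\epsilon>0,\ \mu(\theta+\epsilon\Delta)=W\}.\tag{2.1}$$
Hence $\operatorname{TC}_\theta$ is closed and semialgebraic. By the curve selection lemma [2] and Puiseux expansion, it is also the set of initial velocities of $C^1$ paths that leave $\theta$ on the fiber.

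The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP.

## 3 A Summary of the Results

Fix a depth $L\ge51$. A *cross-section* of $\operatorname{TC}_\theta$ is its preimage under an injective affine map $\mathbb R^p\to\mathbb R^{d_\theta}$. Every cross-section is closed and semialgebraic. Our first theorem says that there is no other restriction.

**Theorem 1 (Universality).** *For every closed semialgebraic set $\Sigma\subseteq\mathbb R^p$ there is an integer $m$ with the following property. Let $W$ be any matrix whose nullspace and left nullspace have dimension at least $11m$. Then there is an $L$-layer weight vector $\theta\in\mu^{-1}(W)$, with hidden layers of size at most $\operatorname{rk}W+21m$, such that $\Sigma$ is a cross-section of $\operatorname{TC}_\theta$.*

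By comparison, the cross-sections of the fiber itself are algebraic sets, and so are those of the tangent cones of determinantal varieties. None of them is a half-line or a disk.

**Theorem 2 (Completeness).** *Given rational $\theta$ and $\Delta\theta$ for an $L$-layer network, deciding whether $\Delta\theta\in\operatorname{TC}_\theta$ is $\exists\mathbb R$-complete. It remains $\exists\mathbb R$-hard when $\theta$ is canonical, $\mu(\theta)=0$, and we are promised that one of the following holds.*

- *$\Delta\theta$ is the velocity at $\theta$ of a polynomial path on the fiber.*
- *$\Delta\theta\notin\operatorname{TC}_\theta$.*

Because of the promise, the hardness does not depend on how smooth a path is required to be. Nor is it an artifact of exact arithmetic.

**Theorem 3 (Hardness of Approximation).** *There is a constant $c$ such that, for $L$-layer networks, it is NP-hard to distinguish $\Delta\theta\in\operatorname{TC}_\theta$ from $\operatorname{dist}(\Delta\theta,\operatorname{TC}_\theta)\ge d_\theta^{-c}\|\Delta\theta\|$.*

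So unless P $=$ NP, no efficient algorithm projects a desired weight update onto the function-preserving directions. Corollary 12 gives an unconditional obstruction: a quantifier-free description of the cone can require polynomials of degree exponential in a power of the width. Corollary 13 carries the hardness over to ReLU networks.

These are worst-case statements about highly singular points. We have not optimized the number $51$. Depth $2$ is easy (Section 4.2), and we do not know the least depth at which the problem becomes hard.

## 4 A Slice through the Fiber

Many of the directions at a weight vector only change the bases of the unit layers. We begin by discarding them.

### 4.1 Which Bars Feed Which

Say that a bar $a$ *feeds* a bar $b$ if
$$a^-<b^-\le a^++1\le b^+ .$$
These are the pairs that admit a barcode move in the sense of [14]. For each such pair, choose one edge layer $j\in[b^-,a^++1]$, and call the block of $W_j$ from $a$ to $b$ *free*. The *slice* $\mathcal F$ is the affine space of weight vectors that agree with the canonical weight vector $\theta$ outside the free blocks.

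**Lemma 4.** *Let $\theta$ be canonical and let $W=\mu(\theta)$. There is an analytic map $\pi$ from a neighborhood of $\theta$ to $\mathcal F$ that fixes the points of $\mathcal F$ and maps the fiber into the fiber. Its derivative $\mathrm d\pi$ at $\theta$ has norm at most $\sqrt L$. Near $\theta$, the fiber is analytically the product of a linear space and $\mathcal F\cap\mu^{-1}(W)$.*

*Proof.* Let $\mathcal T$ be the space of displacements $(H_jW_j-W_jH_{j-1})_{j=1}^L$, where $H_0,\ldots,H_L$ are arbitrary square matrices. We first show that $\mathcal T$ is complementary to $\mathcal F-\theta$, one pair of bars at a time.

Blocks from $a$ to $b$ occur in the edge layers $j\in[p,q]$, where
$$p=\max\{b^-,a^-+1\},\qquad q=\min\{b^+,a^++1\}.$$
Assume $p\le q$. Let $h_j$ be the block of $H_j$ from $a$ to $b$, with $h_j=0$ for $j\notin a\cap b$. The corresponding block of $H_jW_j-W_jH_{j-1}$ is $h_j-h_{j-1}$.

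The blocks $h_p,\ldots,h_{q-1}$ are arbitrary. The block $h_{p-1}$ is arbitrary if $a^-\ge b^-$ and zero otherwise. The block $h_q$ is arbitrary if $b^+\le a^+$ and zero otherwise. So both are forced to vanish exactly when $a$ feeds $b$. In that case the differences $h_j-h_{j-1}$ are constrained only to sum to zero. In every other case they are unconstrained.

This proves that the spaces are complementary. The projection along $\mathcal T$ adds up the blocks from $a$ to $b$ and puts the sum in the free block, so its norm is at most $\sqrt L$.

Choose a space $\mathcal H$ of sequences $H$ that maps isomorphically onto $\mathcal T$. By the inverse function theorem,
$$(H,\phi)\mapsto\big((I+H_j)\,\phi_j\,(I+H_{j-1})^{-1}\big)_{j=1}^L$$
is an analytic coordinate system $\mathcal H\times\mathcal F$ near $\theta$. Let $\pi$ be the second coordinate. Its derivative is the projection just described.

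Let $r=\operatorname{rk}W$, which is the count of the bar $[0,L]$. That bar neither feeds nor is fed, so $W=\operatorname{diag}(I_r,0)$ and $\mu(\phi)=\operatorname{diag}(I_r,*)$ for every $\phi\in\mathcal F$. If the point $(H,\phi)$ is on the fiber, then $\mu(\phi)$ has rank $r$, and so $\mu(\phi)=W$. The fiber is therefore given by $\mu(\phi)=W$ together with the linear condition $H_LW=WH_0$. ∎

### 4.2 Two Small Examples

For $L=2$ there are at most five free blocks. The blocks from $[0,0]$ to $[1,2]$, from $[0,1]$ to $[1,2]$, and from $[0,1]$ to $[2,2]$ must vanish on the fiber. The two blocks along $[0,0]\to[1,1]\to[2,2]$ must have product zero. These equations are homogeneous, so in the slice they also define the tangent cone.

For $L=3$, take the bars $[0,0]$, $[1,1]$, $[2,2]$, $[1,2]$, and $[3,3]$, each with count one. A signal can reach the output in two steps through $[1,2]$, or in three steps through $[1,1]$ and $[2,2]$. In the slice, the fiber is
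$$cb+wvu=0 .$$
The direction $u=v=w=1$, $b=c=0$ is tangent, as we see by taking $u=v=w=\epsilon$ and $b=-c=\epsilon^{3/2}$. Along every path on the fiber with this velocity, $b$ is nonzero for small $\epsilon>0$, although the velocity shows no trace of it. The *slow lane* $wvu$ forces the long bar to carry a faint signal.

When the counts are larger, a slow lane prescribes the dimension of such a signal but says nothing about which subspace carries it. The rest of the paper exploits that freedom.

## 5 A Barcode That Searches for a Subspace

### 5.1 The Barcode and its Equations

Fix $m\ge1$ and let $n=2m$. For $t\in[0,9]$, *stage* $t$ consists of the unit layers $5t+1,\ldots,5t+5$. Let $\kappa_t=m$ for $t\le8$ and $\kappa_9=2m$. Our barcode has the following bars.

| Bar | Interval | Count |
|---|---|---|
| core bar $e_0$ | $[1,25]$ | $n$ |
| core bars $e_j$, $j\in[1,4]$ | $[5j+1,\,50-5j]$ | $n$ |
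| core bar $e_5$ | $[26,50]$ | $n$ |
| input bar $\sigma_t$ | $[0,\,5t+1]$ | $\kappa_t$ |
| three relay bars of stage $t$ | $[j,j]$ for $j=5t+2,\,5t+3,\,5t+4$ | $\kappa_t$ |
| output bar $\tau_t$ | $[5t+5,\,L]$ | $\kappa_t$ |

Let $\theta$ be the canonical weight vector. Its product is the $11m\times11m$ zero matrix, and its hidden layers have at most $21m$ units.

Let $E_t$ be the sum of the spaces of the core bars present at stage $t$. For $j\in[0,4]$, the space $E_j$ comprises $e_0,e_1,\ldots,e_j$, and $E_{9-j}$ comprises $e_5,e_1,\ldots,e_j$. Both have dimension $2m(j+1)$.

A bar $[j,j]$ is fed only by bars that end at $j-1$, and feeds only bars that start at $j+1$. Nested bars do not feed each other. Reading the endpoints modulo $5$, we obtain a complete list of free blocks.

- The bar $\sigma_t$ feeds the first relay of stage $t$, which feeds the second, which feeds the third, which feeds $\tau_t$. These four *relay blocks* form a slow lane. Call their product $R_t$.
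- The bar $\sigma_t$ feeds the core bars of stage $t$. These blocks form a map $B_t:\mathbb R^{\kappa_t}\to E_t$, which we place in edge layer $5t+2$.
- The core bars of stage $t$ feed $\tau_t$. These blocks form a map $C_t:E_t\to\mathbb R^{\kappa_t}$, which we place in edge layer $5t+5$.
- For $t<s$, the bar $\sigma_s$ feeds $\tau_t$ through a block $Z_{ts}$.
- For $j\in[1,4]$, the bar $e_0$ feeds $e_j$ through $V_j$, and $e_j$ feeds $e_5$ through $U_j$. Also $e_0$ feeds $e_5$ through $X$. We place these blocks in edge layer $26$.

The core is thus a network of nine maps $M_t:E_{t-1}\to E_t$. The maps $M_1,\ldots,M_4$ are inclusions, the maps $M_6,\ldots,M_9$ are coordinate projections, and
$$M_5=\begin{bmatrix}X&U_1&\cdots&U_4\\V_1&I&&\\\vdots&&\ddots&\\V_4&&&I\end{bmatrix}.$$
Following the signal from each input bar to each output bar, we see that a point of the slice is on the fiber if and only if
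$$Z_{ts}=0\ \ (t<s),\qquad C_tB_t=-R_t,\qquad C_tM_{t\blacktriangleleft s}B_s=0\ \ (t>s).\tag{5.1}$$

For $j\in[0,4]$, let
$$A_j=M_{9-j\blacktriangleleft j}\qquad\text{and}\qquad P_j=X-\sum_{i=1}^jU_iV_i .$$
The matrix $A_j$ consists of the first $j+1$ block rows and columns of $M_5$. Hence
$$\operatorname{null}A_j=\{(x,-V_1x,\ldots,-V_jx):x\in\operatorname{null}P_j\}.\tag{5.2}$$

**Other matrices $W$.** Suppose both nullspaces of $W$ have dimension at least $11m$. Changing the input and output bases is a linear bijection of weight space, so we may assume $W=\operatorname{diag}(I_r,0)$. Add the bar $[0,L]$ with count $r$, and put any surplus inputs and outputs in the bars $[0,0]$ and $[L,L]$. The new free blocks affect only the surplus rows and columns of the product. So (5.1) remains necessary for lying on the fiber, and it is sufficient when the new blocks are zero. Everything below applies unchanged.

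### 5.2 Slow Lanes: Forcing Ranks without Revealing Subspaces

When the slow lanes are invertible, each $B_t$ must write new information into the core, and each $C_t$ must read new information from it. Nothing written early may be read late. The core therefore has to destroy information.

**Lemma 5.** *If (5.1) holds and every $R_t$ is invertible, then $\operatorname{rk}P_j\le m$ for all $j\in[0,4]$.*

*Proof.* Let $\mathbf B$ have the block columns $M_{j\blacktriangleleft s}B_s$ for $s\in[0,j]$. Let $\mathbf C$ have the block rows $C_tM_{t\blacktriangleleft 9-j}$ for $t\in[9-j,9]$. Then $\mathbf B$ has $m(j+1)$ columns, $\mathbf C$ has $m(j+2)$ rows, and $\mathbf CA_j\mathbf B=0$ by (5.1).

The columns of $\mathbf B$ are independent. Indeed, suppose $\sum_{s\le t}M_{j\blacktriangleleft s}B_sx_s=0$ with $t\le j$ and $x_t\ne0$. As $M_{j\blacktriangleleft t}$ is injective, $\sum_{s\le t}M_{t\blacktriangleleft s}B_sx_s=0$. Applying $C_t$ gives $R_tx_t=0$, a contradiction.

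The rows of $\mathbf C$ are independent too. Suppose $\sum_{t\ge s}y_t^\top C_tM_{t\blacktriangleleft 9-j}=0$ with $s\ge9-j$ and $y_s\ne0$. As $M_{s\blacktriangleleft 9-j}$ is surjective, $\sum_{t\ge s}y_t^\top C_tM_{t\blacktriangleleft s}=0$. Multiplying by $B_s$ gives $y_s^\top R_s=0$, a contradiction.

So $A_j$ maps $\operatorname{col}\mathbf B$, of dimension $m(j+1)$, into $\operatorname{null}\mathbf C$, of dimension $2m(j+1)-m(j+2)=mj$. Its nullspace therefore has dimension at least $m$. The claim follows from (5.2). ∎

The next lemma shows that the slow lanes demand nothing more. We state it over any field so that we can apply it to rational functions of $\epsilon$.

**Lemma 6.** *Over any field, suppose every $V_j$ is invertible and every $P_j$ has rank at most $m$. Then there are subspaces $F_t^-\subseteq F_t^+\subseteq E_t$ such that*
$$\dim F_t^+/F_t^-=\kappa_t\quad(t\in[0,9]),\qquad M_{t+1}F_t^+\subseteq F_{t+1}^-\quad(t\in[0,8]).$$

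*Proof.* Choose an $m$-dimensional subspace $N_j\subseteq\operatorname{null}A_j\subseteq E_j$ for each $j\in[0,4]$. For $j\ge1$, (5.2) shows that every nonzero vector of $N_j$ has a nonzero component in $e_j$. Hence $N_0,\ldots,N_4$ are linearly independent. For $j\le4$, put
$$F_j^-=N_0+\cdots+N_{j-1},\qquad F_j^+=N_0+\cdots+N_j .$$

Let $G_j=M_{9-j\blacktriangleleft4}F_4^+$. The map $M_{9-j\blacktriangleleft4}$ annihilates $N_j,\ldots,N_4$, so $\dim G_j\le mj$. We define the remaining subspaces backward from the last stage, so that $F_{9-j}^-$ contains $G_j$ and has dimension $mj$.

Start with $F_9^-=0$ and $F_9^+=E_9$. For $j=1,\ldots,4$, let $F_{9-j}^+$ be the preimage of $F_{10-j}^-$ under the projection $M_{10-j}$. It has dimension $m(j-1)+2m=m(j+1)$, and it contains $G_j$. Let $F_{9-j}^-$ be any subspace of dimension $mj$ between $G_j$ and $F_{9-j}^+$. Finally, $M_5F_4^+=G_4\subseteq F_5^-$. ∎

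Given these subspaces, let $\hat B_t$ be a matrix whose columns span a complement of $F_t^-$ in $F_t^+$. Let $\hat C_t$ vanish on $F_t^-$ and satisfy $\hat C_t\hat B_t=I$. For $s<t$, the columns of $M_{t\blacktriangleleft s}\hat B_s$ lie in $F_t^-$. Therefore the choices
$$\text{every relay block}=\epsilon I,\qquad B_t=\epsilon^2\hat B_t,\qquad C_t=-\epsilon^2\hat C_t,\qquad Z_{ts}=0\tag{5.3}$$
satisfy (5.1).

### 5.3 Tangent Directions and Transversals

Let $Y=(Y_0,\ldots,Y_4)$ be five $n\times n$ matrices. Define a direction $\Delta\theta(Y)$ in the slice by
$$V_j=I,\qquad U_j=Y_j-Y_{j-1},\qquad\text{every relay block}=I,$$
with all other free blocks zero. This direction is a sum of $48$ one-matrix displacements, each of which follows a straight line on the fiber. Moreover, $\mu(\theta+\epsilon\,\Delta\theta(Y))=W+O(\epsilon^4)$ for every $Y$.

The *graph* of $Y_j$ is $\{(x,Y_jx):x\in\mathbb R^n\}$. A *transversal* of $Y$ is an $n$-dimensional subspace $\Gamma\subset\mathbb R^n\times\mathbb R^n$ that meets each of the five graphs in dimension at least $m$. We call $\Gamma$ *finite* if it is itself the graph of a matrix $X'$. The condition on a finite transversal reads $\operatorname{rk}(X'-Y_j)\le m$.

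**Lemma 7.** *Let $\Delta\in\operatorname{TC}_\theta$, and suppose the relay blocks of $\mathrm d\pi(\Delta)$ are invertible. Let $\dot U_j$ and $\dot V_j$ be the blocks of $\mathrm d\pi(\Delta)$ in the positions of $U_j$ and $V_j$. Then for any $Y_0$, the matrices $Y_j=Y_0+\sum_{i\le j}\dot U_i\dot V_i$ have a transversal.*

*Proof.* By Lemma 4, the slice contains points $\theta+\epsilon(\mathrm d\pi(\Delta)+o(1))$ of the fiber for a sequence $\epsilon\to0^+$. For small $\epsilon$, their matrices $R_t$ are invertible. Put
$$X'=Y_0+\epsilon^{-2}X,\qquad Y_j'=Y_0+\epsilon^{-2}\sum_{i\le j}U_iV_i .$$
Then $Y_j'\to Y_j$, and $X'-Y_j'=\epsilon^{-2}P_j$ has rank at most $m$ by Lemma 5.

The Grassmannian is compact, so a subsequence of the graphs of $X'$ converges to some $\Gamma$. Dimensions of intersections cannot drop in the limit, so $\Gamma$ is a transversal. ∎

**Lemma 8.** *If $Y$ has a transversal, then $\Delta\theta(Y)\in\operatorname{TC}_\theta$. If $Y$ has a finite transversal, then $\Delta\theta(Y)$ is the velocity at $\theta$ of a polynomial path on the fiber.*

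*Proof.* Let the columns of $\left[\begin{smallmatrix}P\\Q\end{smallmatrix}\right]$ be a basis for a transversal $\Gamma$. Let $P'$ vanish on $\operatorname{row}P$ and map $\operatorname{null}P$ isomorphically onto $(\operatorname{col}P)^\perp$. Choose a linear map $\Lambda$ with $\Lambda\left[\begin{smallmatrix}P\\Q\end{smallmatrix}\right]=\left[\begin{smallmatrix}P'\\0\end{smallmatrix}\right]$.

For small $\delta>0$, the invertible map $I+\delta\Lambda$ takes $\Gamma$ to the graph of
$$X'=Q(P+\delta P')^{-1}=O(1/\delta).$$
It takes the graph of $Y_j$ to the graph of a matrix $Y_j'=Y_j+O(\delta)$. Hence $\operatorname{rk}(X'-Y_j')\le m$. Take $\delta=\sqrt\epsilon$ and set
$$V_j=\epsilon I,\qquad U_j=\epsilon(Y_j'-Y_{j-1}'),\qquad X=\epsilon^2(X'-Y_0').\tag{5.4}$$

Then $P_j=\epsilon^2(X'-Y_j')$, so Lemma 6 applies. Let the columns of $\hat B_t$ be an orthonormal basis for $F_t^+\cap(F_t^-)^\perp$, and let $\hat C_t=\hat B_t^\top$. Now (5.3) and (5.4) give a point of the fiber equal to $\theta+\epsilon\,\Delta\theta(Y)+O(\epsilon^{3/2})$. This proves the first claim.

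If $\Gamma$ is the graph of $X'$, use (5.4) with $Y_j'=Y_j$ and apply Lemma 6 over the field $\mathbb R(\epsilon)$. Intersect $F_t^-\subseteq F_t^+\subseteq E_t$ with the polynomial vectors. The successive quotients of the resulting $\mathbb R[\epsilon]$-modules are finitely generated and torsion-free, hence free. So the module of polynomial vectors has a basis adapted to this chain.

Take $\hat B_t$ from that basis and $\hat C_t$ from its dual basis. Both are polynomial in $\epsilon$. Thus (5.3) and (5.4) define a polynomial path $\theta+\epsilon\,\Delta\theta(Y)+O(\epsilon^2)$ on the fiber. ∎

Since $\mathrm d\pi$ fixes $\Delta\theta(Y)$, Lemmas 7 and 8 combine as follows.

**Theorem 9.** *The direction $\Delta\theta(Y)$ is tangent to the fiber at $\theta$ if and only if $Y$ has a transversal.*

## 6 From Transversals to Polynomial Equations

It remains to see how much a transversal can express. Three of the five graphs fix a coordinate system, and the other two act as linear operators.

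**Lemma 10.** *The transversals of $(0,I,2I,D,D')$ are the spaces $K\times K$, where $K\subset\mathbb R^n$ has dimension $m$ and is invariant under $D$ and $D'$.*

*Proof.* Such spaces are clearly transversals. Conversely, given a transversal $\Gamma$, let $K_j=\{x:(x,Y_jx)\in\Gamma\}$. The graphs of $0$ and $I$ are complementary, so $\dim K_0=\dim K_1=m$ and
$$\Gamma=\{(x_0+x_1,x_1):x_0\in K_0,\ x_1\in K_1\}.$$
If $x\in K_2$, then $2x\in K_1$ and $-x\in K_0$. As $\dim K_2\ge m$, the three spaces $K_0,K_1,K_2$ are one space $K$, and $\Gamma=K\times K$. Then $K_3=\{x\in K:Dx\in K\}$ has dimension $m$, so $DK\subseteq K$. The same holds for $D'$. ∎

**Lemma 11.** *Given $\ell\times\ell$ matrices $Q_1,\ldots,Q_N$ with $\ell\ge2$, one can construct $2m\times2m$ matrices $D$ and $D'$, where $m=O(\ell(N+\ell^2))$, with the following properties.*

- *$D$ is a fixed integer matrix, and $D'$ is an injective affine function of the $Q_i$.*
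- *$D$ and $D'$ have a common $m$-dimensional invariant subspace if and only if some $x\ne0$ satisfies $x^\top Q_ix=0$ for all $i$.*

*Proof.* Append to the list a basis for the skew-symmetric matrices. Then append zero matrices until the list has length $\beta\ge\ell$. Neither step changes the solutions $x$. Let $m=\ell\beta+\ell-1$, so that
$$\mathbb R^{2m}=(\mathbb R^\ell)^{\beta+1}\oplus(\mathbb R^\ell)^\beta\oplus\mathbb R^{\ell-2}.$$
Let $D$ multiply these $2\beta+2$ summands by $1,2,\ldots,2\beta+2$. Let $D'$ be the sum of three maps:

- the cyclic shift of the summands of the first group;
- the cyclic shift of the summands of the second group; and
- the map sending summand $i$ of the first group to summand $i$ of the second by $Q_i$, for each $i\le\beta$.

A $D$-invariant subspace is the direct sum of its intersections with the summands. Such a subspace is $D'$-invariant exactly when it has the form
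$$K=K_1^{\beta+1}\oplus K_2^\beta\oplus K_3\qquad\text{with } Q_iK_1\subseteq K_2\text{ for all }i.$$

Suppose $\dim K=m$. Then $K_1\ne0$, for otherwise $\dim K\le\ell\beta+\ell-2$. Hence $K_2\ne\mathbb R^\ell$, for otherwise $\dim K\ge\ell\beta+\beta+1$. Take a nonzero $x\in K_1$. The skew-symmetric matrices map $x$ onto $x^\perp$, so $K_2=x^\perp$. Thus $x^\top Q_ix=0$ for all $i$.

Conversely, a solution $x$ gives the $m$-dimensional invariant subspace
$$K(x)=(\mathbb Rx)^{\beta+1}\oplus(x^\perp)^\beta\oplus\mathbb R^{\ell-2}.\qquad∎$$

Call a system of equations of degree at most two in variables $w$ *spherical* if it includes an equation $\|w\|^2=\rho^2$ with $\rho>0$. We homogenize such a system with a new variable $x_0$ and write $x=(x_0,w)$. A nonzero solution of the homogenized system has $x_0\ne0$, so homogenizing creates no new solutions.

Every bounded real algebraic set is a coordinate projection of the solution set of a spherical system. To see this, introduce variables for monomials to lower the degrees, and then one more variable to make the norm constant.

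## 7 Universality and Hardness

### 7.1 Every Closed Semialgebraic Set Is a Cross-Section

*Proof of Theorem 1.* Let $\hat\Sigma$ be the closure of $\{(1,y)/\|(1,y)\|:y\in\Sigma\}$ in the unit sphere of $\mathbb R^{p+1}$. It is compact and semialgebraic. As $\Sigma$ is closed, $y\in\Sigma$ if and only if some $(z_0,z)\in\hat\Sigma$ satisfies $z=z_0y$. (This equation excludes $z_0=0$, since $(z_0,z)$ is a unit vector.)

By the finiteness theorem [2, Theorem 2.7.2], a closed semialgebraic set is a finite union of sets of the form $\{f_{i1}\ge0,\ldots,f_{is}\ge0\}$. Write $\hat\Sigma$ this way. It is then the projection of the bounded algebraic set
$$\prod_i\sum_{j=1}^s\big(f_{ij}(z_0,z)-u_j^2\big)^2=0 ,$$
and hence of the solution set of a spherical system. Homogenize that system and append the equations
$$x_0(z_i-y_iz_0)=0,\qquad i\in[1,p].$$

We obtain quadratic forms whose matrices depend affinely and injectively on $y$. They have a common nonzero root exactly when $y\in\Sigma$. Lemma 11 turns them into matrices $D$ and $D'(y)$. The map $y\mapsto\Delta\theta(0,I,2I,D,D'(y))$ is affine and injective. By Lemma 10 and Theorem 9, the preimage of $\operatorname{TC}_\theta$ is $\Sigma$. ∎

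**Corollary 12.** *For every $p$ there is an $L$-layer network of width $O(p^3)$ and a weight vector $\theta$ such that every Boolean combination of polynomial equations and inequalities defining $\operatorname{TC}_\theta$ uses a polynomial of degree at least $2^p$.*

*Proof.* Apply the construction to the spherical system
$$w_{i+1}=w_i^2\ \ (0\le i<p),\qquad s^2+\sum_iw_i^2=1,\qquad w_0=y_1,\qquad w_p=y_2 .$$
Here $m=O(p^3)$, and the cross-section is an arc of the irreducible curve $y_2=y_1^{2^p}$.

Restrict a description of $\operatorname{TC}_\theta$ to the $y$-plane. At every point of the arc, some restricted polynomial that is not identically zero must vanish; otherwise the cross-section would contain an open set. One of these polynomials vanishes at infinitely many points of the curve, so it is divisible by $y_2-y_1^{2^p}$. ∎

### 7.2 Recognizing Tangent Directions

*Proof of Theorem 2.* Bürgisser and Cucker [4, Section 9] show that deciding whether a rational point lies in the closure of a semialgebraic set defined over the integers is in $\exists\mathbb R$. By (2.1), our problem is in $\exists\mathbb R$.

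For hardness, we use a theorem of Abrahamsen, Adamaszek, and Miltzow [1]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $u=1$, $u+v=z$, and $uv=1$ has a solution with every variable in $[1/2,2]$.

Express each range constraint as $(u-\frac12)(2-u)=s^2$ with a new variable $s$. All variables now lie in $[-2,2]$. After adding one more variable and rescaling, we have a rational spherical system with $\|w\|=1/2$. Homogenize it, apply Lemma 11, and let $Y=(0,I,2I,D,D')$. Then $Y$ has a transversal exactly when the system is solvable, and a solution $x=(1,w)$ gives the transversal $K(x)\times K(x)$.

To obtain the promise, we change coordinates so that this transversal becomes finite. Let $K_*=K((1,0,\ldots,0))$, which is a coordinate subspace. Because $\|w\|=1/2$, every nonzero vector of $K(x)$ has a longer component in $K_*$ than in $K_*^\perp$.

Let $J$ be $\lambda$ times a permutation matrix that exchanges $K_*$ with $K_*^\perp$, where $\lambda$ is an integer greater than every $\|Y_j\|$. Then every $J-Y_j$ is invertible, and $JK(x)\cap K(x)=\{0\}$.

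The invertible map $(p,q)\mapsto(Jp-q,\,p)$ takes the graph of $Y_j$ to the graph of $\tilde Y_j=(J-Y_j)^{-1}$. It therefore takes the transversals of $Y$ bijectively to those of $\tilde Y$. It takes $K(x)\times K(x)$ to a graph, because $Jp=q$ has no nonzero solution in that space.

The reduction outputs $\theta$ and $\Delta\theta(\tilde Y)$, both computable in polynomial time. If the system is solvable, Lemma 8 provides a polynomial path. If not, Theorem 9 shows that $\Delta\theta(\tilde Y)\notin\operatorname{TC}_\theta$. ∎

### 7.3 Recognizing Nearly Tangent Directions

*Proof of Theorem 3.* Call a set of nodes in a directed graph *closed* if no arc leaves it. We first check that it is NP-hard to decide whether a graph with $n=2m$ nodes has a closed set of size $m$. The argument is the standard reduction from Clique to partially ordered knapsack [5].

Take a graph with $h$ edges and more than $q$ vertices, where $q\ge2$ and $\binom q2\le h$. Replace each vertex by a directed cycle of length $h+1$. Replace each edge by a node with arcs to the cycles of its two endpoints. A closed set of size $e=q(h+1)+\binom q2$ consists of exactly $q$ cycles and $\binom q2$ edge nodes, so one exists exactly when there is a $q$-clique.

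Let $f>e$ be the number of nodes. If $2e<f$, add a directed cycle of length $f-2e$ that receives an arc from every old node. If $2e>f$, add $2e-f$ nodes, each with an arc to every old node. The target size is now half the number of nodes.

Let $D=\operatorname{diag}(1,\ldots,n)$. Let $D'_{ts}=1$ if there is an arc from $s$ to $t$, and $D'_{ts}=0$ otherwise. The common invariant subspaces of $D$ and $D'$ are the coordinate subspaces of the closed sets. Put $Y=(0,I,2I,D,D')$. If there is a closed set of size $m$, then $\Delta\theta(Y)\in\operatorname{TC}_\theta$.

Conversely, suppose a tangent direction lies within $\eta$ of $\Delta\theta(Y)$, where $\eta$ is a sufficiently small constant times $n^{-6}$. By Lemmas 4 and 7, there are matrices $Y_j'=Y_j+O(n\eta)$, with $Y_0'=0$, that have a transversal $\Gamma$. Choose $m$-dimensional spaces $K_j$ such that $(x,Y_j'x)\in\Gamma$ for all $x\in K_j$. As $Y_1'$ is invertible,
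$$\Gamma=\{(x_0+x_1,\,Y_1'x_1):x_0\in K_0,\ x_1\in K_1\}.$$
So the matrices $T_j=(Y_1')^{-1}Y_j'=Y_j+O(n^2\eta)$ satisfy
$$T_jK_j\subseteq K_1\qquad\text{and}\qquad(I-T_j)K_j\subseteq K_0 .$$

Taking $j=2$ shows that $\Phi=2(T_2-I)T_2^{-1}=I+O(n^2\eta)$ maps $K_1$ onto $K_0$. Then $\Psi_j=I-T_j+\Phi T_j=I+O(n^3\eta)$ maps $K_j$ onto $K_0$. Therefore $K_0$ is invariant under
$$\Phi T_j\Psi_j^{-1}=Y_j+O(n^4\eta),\qquad j=3,4 .$$

Let $\Pi$ be the orthogonal projector onto $K_0$. Both $(I-\Pi)D\Pi$ and $(I-\Pi)D'\Pi$ have norm $O(n^4\eta)$. As $D$ is symmetric, so does $D\Pi-\Pi D$, whose entries are $(s-t)\Pi_{st}$. Hence $\Pi$ is within $O(n^5\eta)$ of its diagonal. By Weyl's eigenvalue inequality, it is within $O(n^5\eta)$ of a coordinate projector $\Pi_0$ of rank $m$.

The integer matrix $(I-\Pi_0)D'\Pi_0$ has norm $O(n^6\eta)<1$, so it is zero. Thus the graph has a closed set of size $m$. Since $\|\Delta\theta(Y)\|$ is polynomial in $n$ and $d_\theta\ge n$, the theorem follows. ∎

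## 8 Application to ReLU Networks

Function-preserving motion is no easier to recognize when the network has activation functions. Consider a network with bias vectors $g_1,\ldots,g_L$ and rectified linear units at the hidden layers. Call two parameter vectors *equivalent* if they compute the same function on the unit ball.

**Corollary 13.** *For ReLU networks of fixed depth $L\ge51$, it is $\exists\mathbb R$-hard to decide whether a direction is tangent to the set of equivalent parameter vectors.*

*Proof.* Take an instance $(\theta,\Delta\theta)$ from Theorem 2. Choose integer biases, one layer at a time, so that every hidden unit receives a value of at least $1$ for every input in the unit ball. All nearby parameter vectors keep every unit active, so they compute
$$x\mapsto\mu(\theta')x+\sum_{j=1}^LW'_{L\blacktriangleleft j}\,g_j' .$$
As in the treatment of additive terms in [14], the nearby equivalent parameter vectors form the graph of a polynomial function. The weights $\theta'$ range over the fiber, the hidden biases are arbitrary, and $g_L'$ is determined by them.

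Extend $\Delta\theta$ by zero on the hidden biases, and by the derivative of that function on $g_L$. The extended direction is computable in polynomial time, and it is tangent exactly when $\Delta\theta\in\operatorname{TC}_\theta$. ∎
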